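\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bbR}{\mathbf{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\dist}{\mathrm{dist}}

\title{The $k$-Means Algorithm Finds the Subspace of the Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-means algorithm can end in a poor local optimum as soon as the data has three clusters, and the known recovery guarantees for general $k$ assume both separated clusters and a good starting point. We ask what the algorithm learns when it has neither. Chaudhuri, Dasgupta and Vattani showed that, on a mixture of spherical Gaussians, a symmetrized version of $2$-means turns towards the subspace spanned by the component means. We prove a subspace theorem for the actual $k$-means update, for every number of centers and every mixture of spherical Gaussians.

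First, we show that every local optimum of the population cost, however poor, is {\em nested}: either all the centers lie exactly in the affine hull of the means, or all the means lie exactly in the affine hull of the centers. Second, we show that the algorithm reaches such configurations quickly. For a fixed mixture in $\bbR^d$, and from any start whose cells have constant mass, $k$-means with $O(d\log^2 d)$ fresh samples per round comes close to a nested fixed point in $O(\log^2 d)$ rounds. The weights and variances are arbitrary, and no separation is assumed. Finally, we show that the hidden constant can be exponential in the squared separation. For equal variances, and with starved centers deleted, we prove an upper bound of the same form.
\end{abstract}

\newpage
\section{Introduction}

The $k$-means algorithm~\cite{L82} maintains $k$ centers, and alternates between assigning each input point to its nearest center and moving each center to the average of its points. Its standard test case is a mixture of spherical Gaussians in $\bbR^d$. When $d$ is large, the first difficulty in learning such a mixture is to find the low-dimensional subspace $\M$ spanned by the component means.

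Three kinds of results are known about $k$-means and its relative, the EM algorithm, on such data. For two symmetric components, these algorithms converge from a random start~\cite{CDV09,XHM16,DTZ17,WZ19}. For more components, $k$-means succeeds if the means are well separated and the initial centers are already good~\cite{KK10,AS12,LZ16}. Such centers are usually obtained by first estimating $\M$ with a spectral method~\cite{VW02}. The third kind of result is negative: with three or more components there are poor local optima, even when the separation is large~\cite{JZBWJ16,QZC20}. This leaves open what $k$-means learns from a general mixture when it starts with no information.

Chaudhuri, Dasgupta and Vattani~\cite{CDV09} suggested an answer. They studied a variant of $2$-means whose separating hyperplane is forced through the center of mass, and showed that the normal to this hyperplane turns towards $\M$, whatever the number of components. They presented this as a first step towards the general case. Their argument follows a single angle through an explicit recursion, and it does not cover the true update or more than two centers.

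In this paper, we treat the general case. We show that $k$-means aligns its centers with $\M$ {\em even when it fails to find the clusters}. Alignment must be understood in two directions, since two centers placed on a single Gaussian do not merge at its mean. We call a set of centers {\em nested} if its affine hull is contained in $\M$ or contains $\M$.

Our analysis rests on an exchange argument. If the centers are not nested, then they are spread out along some direction of pure noise, while they ignore some direction in which the means differ. Tilting the first direction towards the second lowers the cost. An exact identity gives the rate at which the algorithm amplifies this tilt, and the algorithm's own sampling error is enough to start it.

\medskip\noindent\textbf{Our Results.} In Section~\ref{sec:exact}, we study the population version of $k$-means. We show that every stable fixed point, and in particular every local minimum of the cost, is nested (Theorem~\ref{thm:nested}). With at most $\dim\M+1$ centers, all the centers lie in $\M$. This includes the standard case of $k$ centers and $k$ affinely independent means. With enough centers, where the number needed does not depend on $d$, their affine hull contains every mean.

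In Section~\ref{sec:finite}, we prove our main result, Theorem~\ref{thm:main}. Fix a mixture and a value of $k$, and let $d$ grow. Start $k$-means from any centers whose cells have constant mass, such as random unit vectors, and give it $n$ fresh samples per round. Then all but $O(\log^2 n)$ of its first $\Theta(n/d)$ iterates are close to a stable fixed point. Thus $O(\log^2 d)$ rounds and $O(d\log^4 d)$ samples in total suffice. In particular, when $k\le\dim\M+1$, the algorithm approaches the stable fixed points of the problem {\em projected onto $\M$}, without being given the projection. For equal variances, and with starved centers deleted, we also prove an explicit bound which holds from every start (Theorem~\ref{thm:poly}).

In Section~\ref{sec:lower}, we show that a factor $e^{\Omega(R^2)}$ in these bounds cannot be avoided, where $R$ is the radius of the set of means. In~\cite{CDV09}, a larger separation makes alignment faster. With three centers it can make alignment exponentially slower.

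Our results have the following limits. As in~\cite{CDV09}, each round uses fresh samples. We bound the number of bad rounds, and do not control one prescribed round. We do not claim that the fixed point is a global optimum. Finally, for two symmetric Gaussians, the bounds of~\cite{CDV09} have a better dependence on the separation and need only $O(\log d)$ rounds.

\medskip\noindent\textbf{Related Work.} In statistics, the {\em global} minimizers of the population cost are called principal points. Tarpey, Li and Flury~\cite{TLF95} proved a principal subspace theorem for elliptical distributions. For location mixtures, Yamamoto and Shinozaki~\cite{YS00} and Matsuura and Kurata~\cite{MK11} showed, under additional conditions, that principal points lie in the span of the means. These are the closest precedents for Theorem~\ref{thm:nested}. What is new in that theorem is that it holds at every stable fixed point, which is what the analysis of a local search needs. Ding and He~\cite{DH04} relate $k$-means to principal components through a continuous relaxation.

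Chen, Song, Xi and Zhang~\cite{CSXZ20} use Stein's identity to show that, for equal weights and variances, every stationary point of the population {\em likelihood} lies in the span of the means. We use the same integration by parts. For $k$-means, however, the corresponding statement is false, and a second-order argument is needed. Qian, Zhang and Chen~\cite{QZC20} describe the local minima of $k$-means approximately, under a separation polynomial in $k$. Convergence of stochastic $k$-means to stationary points is studied in~\cite{TM17,SMD22}. When the sample is much smaller than the dimension, the algorithm may not move at all~\cite{L26}.

We borrow several techniques. The formula for the Hessian of the cost goes back to Pollard~\cite{P82}. That noise drives an iteration away from unstable points is classical~\cite{P90}, and our comparison of two coupled runs follows Jin et al.~\cite{JGNKJ17}. Here no noise is added, and the update is a discontinuous function of the centers. We therefore need a special coupling to keep the sample size nearly linear in $d$. Emelianenko, Ju and Rand~\cite{EJR08} proved that the exact iteration does not degenerate on a bounded domain. Lemma~\ref{lem:starve} is a version of this fact for Gaussian mixtures which tolerates errors. Deleting starved centers is a device used in~\cite{DS00}.

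\section{The Setting}\label{sec:setting}

The input is drawn from a mixture of $s$ Gaussians $D_i=N(\mu_i,\sigma_i^2I_d)$, with densities $f_i$ and weights $\rho_i\ge\rho_{\min}>0$. We choose the origin and the scale so that
\[ \sum_i\rho_i\mu_i=0,\qquad \|\mu_i\|\le R,\qquad 1\le\sigma_i\le\sigma . \]
The affine hull of the means is then a linear subspace $\M$, whose dimension we call $r$. When we speak of a {\em fixed mixture}, we fix the weights, the variances and the positions of the means within $\M$, and let $d$ vary. The number of centers $k$ need not equal $s$.

A {\em configuration} is a tuple $C=(c_1,\dots,c_k)$ of distinct points. The algorithm takes a configuration $C^0$, a sample size $n\ge3$, a number of rounds $N$, and a threshold $0\le p\le1/k$.

\medskip\noindent\textbf{$k$-means-iterate($C^0$, $n$, $N$, $p$)}

\noindent In round $t=0,\dots,N-1$:
\begin{enumerate}
\item Draw $n$ new samples, and assign each to its nearest center in $C^t$.
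\item Delete any center that receives no samples, or fewer than $pn$ samples.
\item Move each remaining center to the average of its samples, and call the result $C^{t+1}$.
\end{enumerate}
For $p=0$, each round is the usual $k$-means update.

\medskip\noindent\textbf{Notation.} Let $X$ be a sample from the mixture, and $V_j$ the Voronoi cell of $c_j$. We write
\[ w_j=\Pr[X\in V_j],\qquad m_j=\E[X1_{X\in V_j}],\qquad T_j=m_j/w_j . \]
The population update is $T(C)=(T_1,\dots,T_k)$. The cost, shifted by a constant, is $\phi(C)=\E[\min_j\|X-c_j\|^2-\|X\|^2]$. For tuples of vectors $H=(h_j)$ and $H'=(h'_j)$, we write $\|H\|^2=\sum_j\|h_j\|^2$ and $\ip{H}{H'}_C=\sum_jw_j\ip{h_j}{h'_j}$. The norm of this inner product is $\|\cdot\|_C$.

Let $F_{jl}=V_j\cap V_l$. Let $\nu^i_{jl}$ be the measure on $F_{jl}$ with density $f_i/\|c_j-c_l\|$ with respect to surface area, and let $\nu_{jl}=\sum_i\rho_i\nu^i_{jl}$. We define a linear operator $J_C$ by
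\[ (J_CH)_j=\frac1{w_j}\sum_{l\ne j}\int(x-c_j)\,\lambda^H_{jl}(x)\,d\nu_{jl}(x),\qquad
\lambda^H_{jl}(x)=\ip{x-c_j}{h_j}-\ip{x-c_l}{h_l}. \]
It is self-adjoint and positive semidefinite, because
\begin{equation}\label{eq:form}
\ip{H'}{J_CH}_C=\sum_{j<l}\int\lambda^{H'}_{jl}\lambda^H_{jl}\,d\nu_{jl}.
\end{equation}
We show in the Appendix that the Hessian of $\phi$ is the quadratic form $2\ip{H}{H-J_CH}_C$, and that $J_C$ is the Jacobian of $T$ whenever $T(C)=C$.

We call $C$ {\em $\gamma$-stable} if $\|T(C)-C\|\le\gamma$ and all eigenvalues of $J_C$ are at most $1+\gamma$. A {\em stable fixed point} is a $0$-stable configuration. Every local minimum of $\phi$ is a stable fixed point. (Its centers are distinct, since separating two equal centers lowers the cost.)

In place of the angle used in~\cite{CDV09}, we measure two distances:
\[ \alpha(C)=\max_j\dist(c_j,\M),\qquad \beta(C)=\max_i\dist(\mu_i,\aff(C)), \]
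where $\aff(C)$ is the affine hull of the centers. Thus $C$ is nested exactly when $\min(\alpha,\beta)=0$. Finally, $\Phi(z,\infty)$ is the probability that a standard normal variable exceeds $z$.

\section{Exact Estimation}\label{sec:exact}

In this section, we study the population update $T$. Our main tool is the following identity, which holds at every configuration.

\begin{lemma}\label{lem:identity}
Let $v$ be a unit vector orthogonal to $\M$, and $u$ a unit vector orthogonal to all the differences $c_j-c_l$. Define
\[ z_j=\ip{c_j}{v},\quad z'_j=\ip{T_j}{v},\quad y_i=\ip{\mu_i-c_1}{u},\quad Q_i=\sum_{j<l}(z_j-z_l)^2\,\nu^i_{jl}(F_{jl}), \]
and let $H=(z_1u,\dots,z_ku)$. Then
\[ \sum_jw_jz_jz'_j=\sum_i\rho_i\sigma_i^2Q_i\qquad\text{and}\qquad
\ip{H}{J_CH}_C=\sum_jw_jz_jz'_j+\sum_i\rho_iy_i^2Q_i . \]
\end{lemma}

The proof, like all the proofs omitted below, is in the Appendix. The perturbation $H$ tilts the noise direction $v$ towards the ignored direction $u$. At a fixed point, the Gaussian noise by itself makes this tilt exactly neutral, and any signal along $u$ makes it unstable.

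\begin{theorem}\label{thm:nested}
For every mixture of spherical Gaussians and every $k$, every stable fixed point is nested.
\end{theorem}

\begin{proof}
Let $C$ be a fixed point which is not nested. We can choose $v$ so that some $z_j\neq0$, and $u$ so that some $y_i\ne0$. Since $z'=z$, the first identity gives $\sum_i\rho_i\sigma_i^2Q_i=\|H\|_C^2>0$. Hence some $Q_i$ is positive. The densities $f_i$ are positive everywhere, so every $Q_i$ is positive. The second identity now gives $\ip{H}{J_CH}_C>\|H\|_C^2$, and $C$ is not stable.
\end{proof}

Stability is needed. For the equal mixture of $N(\mu,I_d)$ and $N(-\mu,I_d)$, and a unit vector $v\perp\mu$, the centers $\pm\sqrt{2/\pi}\,v$ form a fixed point which is not nested. Here Lemma~\ref{lem:identity} gives the growth factor $1+\|\mu\|^2$, in agreement with the rate in~\cite{CDV09}. Which of the two containments holds depends on the number of centers.

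\medskip\noindent\textbf{Small $k$.} An affine hull of dimension at most $r$ which contains $\M$ must equal $\M$. Moreover, for centers in $\M$, the cost $\phi$ does not change when the mixture is projected onto $\M$. This gives the following.

\begin{corollary}[Small $k$]\label{cor:small}
If $k\le r+1$, then every stable fixed point has all its centers in $\M$, and is a stable fixed point of the projected mixture.
\end{corollary}

\noindent\textbf{Large $k$.} An isoperimetric argument shows that a stable fixed point cannot crowd many centers into a proper subspace of $\M$.

\begin{corollary}[Large $k$]\label{cor:large}
Let $z_0=\sqrt{2r\sigma^2+R^2/2}$ and $k_0=1/(\rho_{\min}\Phi(z_0,\infty))$. If $k>k_0$, then the affine hull of every stable fixed point contains all the means.
\end{corollary}

For two components, Theorem~\ref{thm:nested} gives the same conclusion for every $k\ge2$. For three components, where poor local optima first appear, three centers almost always suffice.

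\begin{corollary}\label{cor:three}
Consider three components of equal variance whose means form a triangle. Suppose that no altitude of the triangle, extended to a line, passes through the center of mass of the mixture. Then for every $k\ge3$, the affine hull of every stable fixed point contains all three means.
\end{corollary}

We do not know whether $k\ge s$ suffices for almost every mixture when $s\ge4$. We close the section with a quantitative form of Theorem~\ref{thm:nested}.

\begin{theorem}\label{thm:approx}
Let $\sigma_i=1$ for all $i$, and let $0<\epsilon\le1$. Suppose that every cell of $C$ has mass at least $q$, and that $C$ is $\gamma$-stable with $\gamma\le\frac18\rho_{\min}q^{3/2}\epsilon^4e^{-4R^2}$. Then $\min(\alpha(C),\beta(C))\le\epsilon$.
\end{theorem}

\section{Finite Samples}\label{sec:finite}

In this section, we show that $k$-means-iterate spends almost all its time near stable fixed points. We first take $p>0$, and remove the threshold afterwards.

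Call a configuration {\em $b$-bounded} if $\|c_j\|\le b$ and $\|c_j-c_l\|\ge1/b$ for all $j\ne l$. Call it {\em regular} if it is $b$-bounded for $b=3(R+\sigma)/p$, and each of its cells has mass at least $p/2$. Given $0<\gamma\le1$, let
\[ \Lambda=\frac{2sk(R+\sigma)}{p\gamma}. \]
We write $\poly$ for a positive quantity bounded by a universal power of $\Lambda$. Such bounds never depend on $d$, $n$ or $N$.

\begin{lemma}\label{lem:key}
There is a universal constant $a_1$ such that the following holds with $\Gamma=\Lambda^{a_1}$. Let $C^0$ be any configuration, and let $n\ge\Gamma d\log n$. Then the expected number of $t\in\{1,\dots,N\}$ for which $C^t$ is not both regular and $\gamma$-stable is at most $\Gamma\,(1+Nd/n)\log^2n$.
\end{lemma}

The proof combines two facts: the algorithm has a limited budget of movement, and each visit to an unstable configuration uses some of it. Let $\Delta_t=1$ if round $t$ deletes a center, and $\Delta_t=\min(1,\|C^{t+1}-C^t\|)$ otherwise.

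\begin{lemma}\label{lem:budget}
For any $C^0$ and $N\geq 1$, both $\E\sum_{t<N}\Delta_t^2$ and the expected number of irregular configurations among $C^1,\dots,C^N$ are at most $\poly\cdot(1+Nd/n)$.
\end{lemma}

\begin{lemma}\label{lem:escape}
There are $\eta=1/\poly\le1$ and an integer $L\le\poly\cdot\log n$ such that the following holds when $n/(d\log n)$ exceeds a universal power of $\Lambda$. Suppose that $C$ has at most $k$ centers, and is regular but not $\gamma$-stable. Then, with probability at least $1/4$, the algorithm started at $C$ deletes a center or reaches distance at least $\eta$ from $C$ within $L$ rounds.
\end{lemma}

Lemma~\ref{lem:escape} is the delicate one. The sampling error of a round has norm about $\sqrt{d/n}$, while its useful component, along the unstable direction, is only about $1/\sqrt n$. We compare two runs that differ by such a component. If the two runs were simply given the same samples, the points assigned differently would add a large error in the noise directions. We instead let the runs share the {\em individual samples} in a subspace of bounded dimension, and share the normalized {\em cluster sums} in its complement.

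\begin{proof}[Proof of Lemma~\ref{lem:key}]
Continue the run for $L$ extra rounds. If $C^t$ is regular but not $\gamma$-stable, then Lemma~\ref{lem:escape} and the Cauchy--Schwarz inequality give $\E[\Delta_t^2+\dots+\Delta_{t+L-1}^2\mid C^t]\ge\eta^2/(4L)$. Each round lies in at most $L$ of these windows. So the expected number of such $t\le N$ is at most $4L^2\eta^{-2}\,\E\sum_{t<N+L}\Delta_t^2$. Since $Ld/n\le1$ when $a_1$ is large, Lemma~\ref{lem:budget} completes the proof.
\end{proof}

Combining Lemma~\ref{lem:key} with Theorem~\ref{thm:approx}, for $q=p/2$, gives an explicit bound. Here we use $s\le1/\rho_{\min}$ and $k\le1/p$.

\begin{theorem}[Arbitrary Start]\label{thm:poly}
Let $\sigma_i=1$ for all $i$, and let $p>0$ and $0<\epsilon\le1$. Let $\Gamma=\big(2e^{R^2}/(p\rho_{\min}\epsilon)\big)^{a_2}$, where $a_2$ is a universal constant. If $n\ge\Gamma d\log n$, then for every $C^0$,
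\[ \E\,\big|\{1\le t\le N:\ \min(\alpha(C^t),\beta(C^t))>\epsilon\}\big|\ \le\ \Gamma\,(1+Nd/n)\log^2n . \]
\end{theorem}

To remove the threshold, we show that clusters which start with constant mass never starve.

\begin{lemma}\label{lem:starve}
Suppose that every cell of $C^0$ has mass at least $w_0$. There are positive constants $q\le w_0$, $b_0$ and $a_3$, depending only on $w_0,k,R,\sigma$, with the following properties.
\begin{enumerate}
\item Let $C^0,\dots,C^N$ be any sequence with $\|C^{t+1}-T(C^t)\|\le q/2$ for all $t<N$. Then $C^1,\dots,C^N$ are $b_0$-bounded, and all their cells have mass at least $q$.
\item With probability at least $1-a_3Nd/n$, the algorithm with $p=0$ produces such a sequence, and every center receives at least $qn/2$ samples in every round.
\end{enumerate}
\end{lemma}

We can now state our main result.

\begin{theorem}[The Usual Update]\label{thm:main}
Fix a mixture of spherical Gaussians, a number of centers $k$, and $w_0,\epsilon,\delta>0$. There is a constant $a$, independent of $d$, such that the following holds. Suppose that every cell of $C^0$ has mass at least $w_0$, that $p=0$, and that $n\ge a\,d\,(N+\log n)$. Then, with probability at least $1-\delta$, no cluster is ever empty, and for all but at most $a\log^2n$ values of $t\in\{1,\dots,N\}$:
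\begin{enumerate}
\item $C^t$ is within distance $\epsilon$ of a stable fixed point, and $\min(\alpha(C^t),\beta(C^t))<\epsilon$.
\item If $k\le r+1$, this fixed point lies in $\M$, and so every center of $C^t$ is within $\epsilon$ of $\M$.
\item If $k>k_0$, or if Corollary~\ref{cor:three} applies, every mean is within $\epsilon$ of $\aff(C^t)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Convergence Time]
For $d\ge2$, there are $N=O(\log^2d)$ and $n=O(d\log^2d)$ such that an iterate chosen uniformly from $C^1,\dots,C^N$ satisfies the three conclusions of Theorem~\ref{thm:main} with probability at least $1-2\delta$.
\end{corollary}

\medskip\noindent\textbf{Effect of Initialization.} The start enters Theorem~\ref{thm:main} only through $w_0$. It may even be exactly orthogonal to $\M$. The following two choices give a value of $w_0$ independent of $d$, with probability $1-\delta$.
\begin{itemize}
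\item Take $k$ random unit vectors, with $d\ge2$. They are $b$-bounded for a constant $b$. Within the span of the centers, each cell then contains a ball of radius $1/(2b)$ about its center, and so has constant mass.
\item Take $k$ random samples from the mixture, when all $\sigma_i=1$. For bounded $d$ the previous argument applies. For large $d$, the quantities $\|c_j\|^2-d$, $\ip{c_j}{c_l}$ for $j\neq l$, and $\ip{c_j}{\mu_i}$ are $O(\sqrt d)$. Under each $D_i$, the scores $(\ip{c_j}{X}-(\|c_j\|^2-d)/2)/\sqrt d$ are then jointly Gaussian, with bounded means and covariance $I_k+O(d^{-1/2})$. So each score is the largest with constant probability.
\end{itemize}

\section{Lower Bounds}\label{sec:lower}

Any method needs $\Omega(d)$ samples to locate $\M$, already for a fixed mixture of two Gaussians~\cite{CDV09,WZ19}. Our dependence on $d$ is therefore optimal up to logarithmic factors. In this section, we examine the dependence on $R$. For convenience we place one mean at the origin, so that $\M$ is the plane spanned by the coordinate vectors $e_1$ and $e_2$.

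\begin{theorem}\label{thm:lower}
There are universal constants $a_4,\epsilon_0>0$ such that the following holds for $R,d\ge a_4$. Consider three unit-variance Gaussians of equal weight, with means $0$ and $Re_1\pm\frac R{10}e_2$. Let $C^0=(u,-u,Re_1)$ for a uniformly random unit vector $u$, and let $p\le\epsilon_0$. If $n\ge a_4dN$ and $nN\le e^{R^2/20}$, then for each $1\le t\le N$,
\[ \Pr[\min(\alpha(C^t),\beta(C^t))>\epsilon_0]\ge0.9 . \]
\end{theorem}

Each initial cell here has mass at least $1/7$. Hence $\Gamma$ in Theorem~\ref{thm:poly} and $a$ in Theorem~\ref{thm:main} must be $e^{\Omega(R^2)}$ in the worst case. The example is the familiar bad configuration of~\cite{JZBWJ16,QZC20}, with two centers on one component. These two centers feel the rest of the mixture only through its tails, and so they turn towards $\M$ very slowly.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

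\subsection{Smoothness of the Update}

We need bounds on the derivatives of $T$ which do not depend on $d$, and which hold even when the Voronoi diagram is degenerate.

\medskip\noindent\textbf{Notation.} Let $\omega_j=\sum_i\rho_i\sigma_i^2D_i(V_j)$, and $S(C)=(w_j,\omega_j,m_j)_{j\le k}$. We write $S'$ and $T'$ for derivatives. Let $\ell_{jl}(x)=\frac12(\|x-c_l\|^2-\|x-c_j\|^2)$. This is an affine function with gradient $c_j-c_l$, and $V_j=\bigcap_{l\ne j}\{\ell_{jl}\ge0\}$.

\begin{lemma}\label{lem:smooth}
The map $S$ is continuously differentiable. For every affine function $g$,
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\Big|_{t=0}\int_{V_j(C+tH)}gf_i=\sum_{l\ne j}\int g\,\lambda^H_{jl}\,d\nu^i_{jl}.
\end{equation}
For $b\ge1$, there is a $P$, bounded by a universal polynomial in $k,b,R,\sigma$, such that any two $b$-bounded configurations $A$ and $B$ satisfy $\|S(A)\|,\|S'(A)\|\le P$ and
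\[ \|S'(A)-S'(B)\|\le P\|A-B\|^{1/4},\qquad \Pr[X\in V_j(A)\triangle V_j(B)]\le P\|A-B\|^{1/2}. \]
\end{lemma}

\begin{proof}
It is enough to treat one component, so let $X\sim D_i$. We allow $P$ to grow from line to line. Let $\Pi$ be the orthogonal projection onto the hyperplane $\{\ell_{jl}=0\}$. For any polynomial $\psi$,
\begin{equation}\label{eq:face}
\int\psi\,d\nu^i_{jl}=\frac{e^{-\|\mu_i-\Pi\mu_i\|^2/2\sigma_i^2}}{\sqrt{2\pi}\,\sigma_i\|c_j-c_l\|}\ \E\Big[\psi(\Pi X)\prod_{h\ne j,l}1\{\ell_{jh}(\Pi X)\ge0\}\Big].
\end{equation}
Replacing one function $\ell_{jl}$ by $\ell_{jl}+t\lambda$, with $\lambda$ affine, moves its hyperplane outwards at speed $\lambda(x)/\|c_j-c_l\|$. The other hyperplanes defining $V_j$ are distinct from this one, and so meet it in null sets. By dominated convergence, the corresponding partial derivative of $\int_{V_j}gf_i$ is $\int g\lambda\,d\nu^i_{jl}$. For the same reason, \eqref{eq:face} is continuous in the coefficients of all the $\ell_{jh}$. The derivative of $\ell_{jl}$ along $H$ is $\lambda^H_{jl}$, so the chain rule gives~\eqref{eq:deriv}.

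For the bounds, we use the following fact. If $Y$ is Gaussian, possibly constant, with $\|Y\|_{L^2}\ge\tau$, then for any random variable $Y'$,
\begin{equation}\label{eq:sign}
\Pr\big[1\{Y\ge0\}\ne1\{Y'\ge0\}\big]=O\Big(\sqrt{\|Y-Y'\|_{L^2}/\tau}\Big).
\end{equation}
Indeed, either the standard deviation of $Y$ or $|\E Y|$ is at least $\tau/2$. In both cases the density of $Y$ on $[-\tau/4,\tau/4]$ is $O(1/\tau)$. So for every $t>0$, the probability in~\eqref{eq:sign} is at most $\Pr[|Y|\le t]+\Pr[|Y-Y'|>t]\le O(t/\tau)+\|Y-Y'\|_{L^2}/t$. Now optimize over $t$.

The bound on $S$ holds because $\ip{m_j}{e}\le R+\sigma$ for every unit vector $e$. Let $\delta=\|A-B\|$, which we may assume to be at most $1$. The variable $\ell_{jl}(X)$ has standard deviation at least $1/b$, and it changes by at most $P\delta$ in $L^2$ when $A$ is replaced by $B$. So~\eqref{eq:sign} gives the bound on $V_j(A)\triangle V_j(B)$.

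To bound $S'$ in operator norm, take $\psi=g\lambda^H_{jl}$ in~\eqref{eq:face}, where $\|H\|=1$ and $g$ is either $1$ or a linear function of norm $1$. The functions $g\circ\Pi$, $\lambda^H_{jl}\circ\Pi$ and $\ell_{jh}\circ\Pi$ are affine. Their gradients and constant terms have norm at most $P$, and change by at most $P\delta$ from $A$ to $B$. Hence their values at $X$ have $L^4$ norm at most $P$, and change by at most $P\delta$ in $L^4$. The factor in front of the expectation is also at most $P$, and changes by at most $P\delta$. This shows $\|S'\|\le P$. The bound on $S'(A)-S'(B)$ follows from~\eqref{eq:sign} and the Cauchy--Schwarz inequality, once we show that $\|\ell_{jh}(\Pi X)\|_{L^2}\ge1/P$.

Write $c_j,c_l=o\pm ae$ with $\|e\|=1$, and $c_h=o+\tau e+y$ with $y\perp e$. Then
\[ 2\ell_{jh}(\Pi X)=\|y\|^2+\tau^2-a^2-2\ip{X-o}{y}. \]
If $\|y\|\ge1/(8b^2(R+b))$, the standard deviation of this variable is at least $1/P$. Otherwise $\|y\|\le1/(2b)$. Since $(\tau\pm a)^2+\|y\|^2\ge1/b^2$, we then have $|\tau^2-a^2|\ge3/(4b^2)$, and the mean is at least $1/(4b^2)$ in absolute value.
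\end{proof}

The gradient of $\phi$ with respect to $c_j$ is $2(w_jc_j-m_j)$. Differentiating it by~\eqref{eq:deriv} gives the Hessian stated in Section~\ref{sec:setting}. Differentiating $T_j=m_j/w_j$ gives
\begin{equation}\label{eq:jac}
(T'(C)H)_j=(J_CH)_j+\frac{w_j'(C)H}{w_j}\,(c_j-T_j).
\end{equation}

\begin{lemma}\label{lem:block}
Let $W$ be the span of $\M$ and the centers of $C$. The operator $J_C$ has at most $k(r+k+1)$ distinct eigenvalues. If the mixture is projected onto a subspace strictly containing $W$, then $T(C)$ and the set of eigenvalues of $J_C$ do not change.
\end{lemma}

\begin{proof}
The cells are invariant under translations orthogonal to $W$. So $T_j\in W$, and for any $v\perp W$ and any scalars $z_1,\dots,z_k$,
\[ \big(J_C(z_1v,\dots,z_kv)\big)_j=\frac{v}{w_j}\sum_{l\ne j}(z_j-z_l)\sum_i\rho_i\sigma_i^2\nu^i_{jl}(F_{jl}). \]
Thus $J_C$ acts on $(W^\perp)^k$ by copies of a single $k\times k$ matrix. Being self-adjoint, it also preserves $W^k$, which has dimension at most $k(r+k)$. This matrix, the action on $W^k$, and $T(C)$ depend only on the projection of the mixture onto $W$.
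\end{proof}

\subsection{Proofs for Exact Estimation}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Since $v\perp\mu_i$, we have $\ip{x}{v}f_i=-\sigma_i^2\ip{\nabla f_i}{v}$. The outward normal of $V_j$ on $F_{jl}$ is $(c_l-c_j)/\|c_l-c_j\|$. The divergence theorem therefore gives
\[ \int_{V_j}\ip{x}{v}f_i=\sigma_i^2\sum_{l\ne j}(z_j-z_l)\,\nu^i_{jl}(F_{jl}). \]
Multiplying by $z_j$ and summing over $j$,
\begin{equation}\label{eq:stein}
\sum_jz_j\int_{V_j}\ip{x}{v}f_i=\sigma_i^2Q_i .
\end{equation}
Averaging with the weights $\rho_i$ gives the first identity.

Next, $\ip{c_j}{u}$ does not depend on $j$, so $\lambda^H_{jl}(x)=(z_j-z_l)\ip{x-c_1}{u}$. Each face is invariant under translation along $u$. Hence, under $\nu^i_{jl}$, the coordinate $\ip{x-c_1}{u}$ is distributed as $N(y_i,\sigma_i^2)$, up to total mass. By~\eqref{eq:form},
\begin{equation}\label{eq:tilt}
\ip{H}{J_CH}_C=\sum_i\rho_i(\sigma_i^2+y_i^2)\sum_{j<l}(z_j-z_l)^2\nu^i_{jl}(F_{jl}).
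\end{equation}
Together with the first identity, this gives the second. We note that~\eqref{eq:tilt} holds for arbitrary scalars $z_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Suppose that some mean is outside $\aff(C)$. Then a vector $u$ as in Lemma~\ref{lem:identity} exists, and by Theorem~\ref{thm:nested} the centers lie in $\M$. Choose $j$ with $w_j\le1/k$. Apply~\eqref{eq:tilt} with $z_j=1$ and all other $z_l=0$. Stability gives $\sum_i\rho_i\sigma_i^2\sum_{l\neq j}\nu^i_{jl}(F_{jl})\le w_j$.

The cells are cylinders over $\M$, so we now work with the projected mixture. Let $\tilde f=\sum_i\rho_i\sigma_i^2f_i$. For $x\in\partial V_j$, let $\chi(x)$ be the inner product of $x-c_j$ with the outward unit normal. On $F_{jl}$ it equals $\|c_j-c_l\|/2$. So the last inequality reads $\int_{\partial V_j}\tilde f/\chi\le2w_j$. By the divergence theorem,
\[ \int_{\partial V_j}\chi\tilde f=\sum_i\rho_i\int_{V_j}\big(r\sigma_i^2-\ip{x-c_j}{x-\mu_i}\big)f_i\le w_j(r\sigma^2+R^2/4). \]
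For the inequality, note that $c_j$ is the centroid of $V_j$, so the inner product may be replaced by $\|x-c_j\|^2-\ip{x-c_j}{\mu_i}$, which is at least $-R^2/4$. By the Cauchy--Schwarz inequality, $\int_{\partial V_j}\tilde f\le z_0w_j$.

Define $t_i$ by $D_i(V_j)=\Phi(t_i,\infty)$. Since $D_i(V_j)\le1/(k\rho_{\min})$, we have $t_i>z_0$. The Gaussian isoperimetric inequality~\cite{B75} states that $\sigma_i\int_{\partial V_j}f_i\ge e^{-t_i^2/2}/\sqrt{2\pi}$, and the right side is at least $t_iD_i(V_j)$. Since $\sigma_i\ge1$, it follows that $\int_{\partial V_j}\tilde f>z_0w_j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Take the common variance to be $1$, and suppose that some mean is outside $\aff(C)$. By Theorem~\ref{thm:nested}, $\aff(C)$ is a line in the plane $\M$. It passes through the center of mass $\sum_jw_jc_j=0$. Let $x_i$ and $y_i$ be the coordinates of $\mu_i$ along and across this line.

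The cells are $k$ parallel slabs, and their centroids lie on the line. So the function $\sum_i\rho_iy_ie^{-(x-x_i)^2/2}$ has integral zero on $k$ disjoint intervals, and hence has at least three real zeros. A nontrivial combination of at most three distinct exponentials $e^{x_ix}$ has at most two. Therefore $\sum_{i:x_i=x}\rho_iy_i=0$ for each $x$. As the means are not collinear, the $x_i$ can be neither all distinct nor all equal. So exactly two of them agree, and the third mean has $y_i=0$. The line is then an altitude, contrary to assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Suppose that $\alpha,\beta>\epsilon$. In Lemma~\ref{lem:identity}, choose $v$ with $\max_j|z_j|=\alpha$, and choose $u$ and $i$ with $y_i=\beta$. Let $\theta=\|H\|_C\ge\alpha\sqrt q$. Then $\sum_jw_jz_jz_j'\ge\theta^2-\gamma\theta\ge\theta^2/2$. By the first identity, $Q_{i'}\ge\theta^2/2$ for some component $i'$.

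Let $f_*$ be the density of $N(2\mu_{i'}-\mu_i,I_d)$, and define $Q_*$ from $f_*$ as $Q_i$ is defined from $f_i$. The mean of $f_*$ lies in $\M$, so~\eqref{eq:stein} applies to it, and gives $Q_*\le\alpha$. Also $f_{i'}^2=e^{\|\mu_i-\mu_{i'}\|^2}f_if_*$. By the Cauchy--Schwarz inequality, $Q_{i'}^2\le e^{4R^2}Q_iQ_*$. Hence $Q_i\ge e^{-4R^2}\theta^4/(4\alpha)$.

The second identity and $\gamma$-stability give $\rho_i\beta^2Q_i\le\gamma(\theta^2+\theta)$. Therefore
\[ \rho_{\min}\beta^2e^{-4R^2}\le4\gamma\alpha(\theta^{-2}+\theta^{-3})\le\frac{8\gamma}{\epsilon^2q^{3/2}} . \]
By the choice of $\gamma$, this says $\beta\le\epsilon$, a contradiction.
\end{proof}

\subsection{Proofs of Sample Requirement Bounds}

We begin with two bounds that hold at every configuration:
\begin{equation}\label{eq:centroid}
\|T_j\|\le(R+\sigma)/w_j,\qquad\|T_j-T_l\|\ge w_j+w_l\quad(j\neq l).
\end{equation}
The first follows from $\|m_j\|\le R+\sigma$. For the second, let $Y$ be the signed distance from $X$ to the bisector of $c_j$ and $c_l$, taken to be nonnegative on $V_j$. Its density is at most $1/2$, so $\E[Y1_{X\in V_j}]\ge\int_0^{2w_j}(w_j-t/2)\,dt=w_j^2$. Thus $T_j$ is at distance at least $w_j$ from the bisector, and $T_l$ is at distance at least $w_l$ on the other side.

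Let $\hat w_j$ and $\hat m_j$ be the empirical values of $w_j$ and $m_j$ in round $t$, and let $\varepsilon_t^2=\sum_j(|\hat w_j-w_j|^2+\|\hat m_j-m_j\|^2)$. Then
\begin{equation}\label{eq:error}
\E[\varepsilon_t^2\mid C^t]\le\frac{1+R^2+\sigma^2d}{n},\qquad
\Big\|\frac{\hat m_j}{\hat w_j}-T_j\Big\|\le\frac{1+\|T_j\|}{\hat w_j}\,\varepsilon_t .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Call round $t$ {\em ordinary} if it deletes no center and $\varepsilon_t\le\varepsilon_*$, where $\varepsilon_*=1/\poly\le p/2$. In such a round $\hat w_j\ge p$, so every cell of $C^t$ has mass at least $p/2$. If $\varepsilon_*$ is small enough, then by~\eqref{eq:error} each new center is within $p/3$ of $T_j$. By~\eqref{eq:centroid}, $C^{t+1}$ is then $b$-bounded for $b=3(R+\sigma)/p$. Hence $C^t$ is regular whenever rounds $t-1$ and $t$ are ordinary.

There are fewer than $k$ deletions. By Markov's inequality, the expected number of rounds among $0,\dots,N$ that are not ordinary is at most $\poly\cdot(1+Nd/n)$. This bounds the number of irregular configurations.

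Now let round $t$ be ordinary, and write $C=C^t$. Evaluating the new centers on the old cells gives
\[ \phi(C^{t+1})\le\phi(C)-\|T(C)-C\|_C^2+\|C^{t+1}-T(C)\|_C^2 . \]
Consequently,
\[ \tfrac p4\Delta_t^2\le\|T(C)-C\|_C^2+\|C^{t+1}-T(C)\|_C^2\le\phi(C^t)-\phi(C^{t+1})+\poly\cdot\varepsilon_t^2 . \]
Sum this over a maximal stretch of ordinary rounds, leaving out its first round. The costs telescope, and both endpoints are $b$-bounded, so that $|\phi|\le b^2+2kb(R+\sigma)$ there. Every round left out, and every round that is not ordinary, has $\Delta_t\le1$. The number of stretches exceeds the number of non-ordinary rounds by at most one. Taking expectations and using~\eqref{eq:error} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
We choose constants in the following order: first $g$ and $\kappa$, then $\eta\le\gamma/2$, and last the lower bound on $n/(d\log n)$. Since $C$ is regular, the norms $\|\cdot\|$ and $\|\cdot\|_C$ differ by at most a factor $\poly$.

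If $\|T(C)-C\|>2\eta$, then by~\eqref{eq:error}, with probability at least $1/2$, the first round deletes a center or ends within $\eta$ of $T(C)$. This is enough. So assume that $\|T(C)-C\|\le2\eta$. Then $J=J_C$ has an eigenvalue greater than $1+\gamma$. Let $H$ be a corresponding eigenvector with $\|H\|_C=1$.

\medskip\noindent{\em Step 1: An expanding cone.} By Lemma~\ref{lem:block}, there is an interval $(\theta,\theta+g)\subset(1,1+\gamma)$, with $g=1/\poly$, that contains no eigenvalue of $J$. Write any tuple as $Z=Z^++Z^-$, where $Z^+$ is its component in the eigenspaces with eigenvalue at least $\theta+g$. For $\kappa\le1$, let $\calK=\{Z:\|Z^+\|_C\ge\kappa\|Z^-\|_C\}$. Suppose that $Z\in\calK$ and
\begin{equation}\label{eq:step}
\|\tilde Z-JZ\|_C\le\tfrac14g\kappa\|Z\|_C .
\end{equation}
The right side is at most $\frac g2\|Z^+\|_C$. Since $J$ is positive semidefinite, it follows that
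\[ \|\tilde Z^+\|_C\ \ge\ (\theta+g/2)\|Z^+\|_C\ \ge\ \kappa\|\tilde Z^-\|_C . \]
So $\tilde Z\in\calK$, and the unstable component has grown by a factor of at least $1+g/2$.

\medskip\noindent{\em Step 2: Linearization.} Let $\calB$ be the open ball of radius $\eta$ about $C$. For $\eta=1/\poly$ small enough, every configuration in $\calB$ is $2b$-bounded, and by Lemma~\ref{lem:smooth} its cells have mass at least $p/4$. Lemma~\ref{lem:smooth} and~\eqref{eq:jac} give $\|T'(A)-J\|\le\poly\cdot\eta^{1/4}$ on $\calB$. Hence, for $A,B\in\calB$,
\begin{equation}\label{eq:linear}
\|T(A)-T(B)-J(A-B)\|\le\poly\cdot\eta^{1/4}\|A-B\|,\qquad\|S(A)-S(B)\|\le\poly\cdot\|A-B\| .
\end{equation}

\medskip\noindent{\em Step 3: The coupling.} Suppose that two runs are at $A,B\in\calB$. Let $W$ be the span of $\M$, the centers of $A$ and $B$, and the vectors $h_j$. Its dimension is at most $s+3k$. The cell of a sample depends only on its projection $X^W$ onto $W$.

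Let $\hat S(A)=(\hat w_j,\hat\omega_j,\hat m^W_j)_j$ consist of the averages over the $n$ samples of $(1,\sigma_i^2,X^W)1_{X\in V_j(A)}$, where $i$ is the component that produced the sample. Its expectation is $S(A)$. Given the projections and the components, the sums of $X-X^W$ over the different cells are independent Gaussians in $W^\perp$, with covariances $n\hat\omega_jI$. So the new centers can be generated as $G(\hat S(A))+G_\zeta(\hat S(A))$, where
\[ G(S)_j=\frac{m_j}{w_j},\qquad G_\zeta(S)_j=\frac{\sqrt{\omega_j}}{w_j\sqrt n}\,\zeta_j , \]
and $\zeta_1,\zeta_2,\dots$ are independent standard Gaussians in $W^\perp$. Deletions are determined by $\hat S(A)$. The same holds for $B$.

Both runs start at $C$, and in each round they use the {\em same} $\zeta$. In the first round, their projected samples and components are independent. In later rounds, these are shared as well. Once either run deletes a center or leaves $\calB$, the two continue independently. Each run, taken alone, is distributed as the algorithm.

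Let $\xi_A=\hat S(A)-S(A)$, and define $\xi_B$ likewise. Then $\E\|\xi_A\|^2\le\poly/n$ and $\E\|\zeta\|^2\le kd$. When the samples are shared, Lemma~\ref{lem:smooth} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:shared}
\E\|\xi_A-\xi_B\|^2\le\frac1n\sum_j\E\big[(1+\sigma^4+\|X^W\|^2)1_{X\in V_j(A)\triangle V_j(B)}\big]\le\frac{\poly}{n}\|A-B\|^{1/4}.
\end{equation}
If $\|\xi_A\|,\|\xi_B\|\le p/8$, then all the arguments of $G$ and $G_\zeta$ below lie in a convex region where $w_j,\omega_j\ge p/8$ and $\|S\|\le\poly$. On this region, the first two derivatives of $G$ are at most $\poly$, and $G_\zeta$ has Lipschitz constant at most $\poly\cdot\|\zeta\|/\sqrt n$.

\medskip\noindent{\em Step 4: The first round separates the runs.} With probability at least $0.95$, both errors $\xi$ have norm at most $\poly/\sqrt n$, and $\|\zeta\|\le\sqrt n$. Assume this, and assume that no center is deleted. The difference $Z^1=A^1-B^1$ then has norm at most $\poly/\sqrt n$. Define $\psi(x)=\ip{h_j}{x-T_j}$ for $x\in V_j(C)$. Since $\zeta_j\perp h_j$,
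\[ \ip{H}{A^1-T(C)}_C=\sum_j\frac{w_j}{\hat w_j}\ip{h_j}{\hat m^W_j-\hat w_jT_j}=\bar\psi_A+O(\poly/n), \]
where $\bar\psi_A$ is the average of $\psi$ over the projected samples of the first run. The same holds for $B^1$, with an independent average $\bar\psi_B$.

The variable $\psi(X)$ has mean zero and third absolute moment at most $\poly$. Some $h_j$ has norm at least $1$, and for this $j$ the density of $\ip{h_j}{X}$ is at most $1/2$. So $|\psi(X)|\ge w_j/2$ with probability at least $w_j/2$, and the variance of $\psi(X)$ is at least $1/\poly$. By the Berry--Esseen theorem, $\sqrt n\,\bar\psi_A$ falls in any given interval of length $\tau$ with probability at most $\poly\cdot(\tau+n^{-1/2})$. Apply this conditionally on $\bar\psi_B$. We obtain $\kappa_1=1/\poly\le1$ such that, with probability at least $0.9$, either a center is deleted or
\[ \frac{\kappa_1}{\sqrt n}\le|\ip{H}{Z^1}_C|\le\|(Z^1)^+\|_C\le\|Z^1\|_C\le\frac1{\kappa_1\sqrt n}. \]
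We set $\kappa=\kappa_1^2$, so that $Z^1\in\calK$. Neither $g$ nor $\kappa$ depends on $\eta$.

\medskip\noindent{\em Step 5: Later rounds amplify the difference.} Suppose that the runs are at $A,B\in\calB$, and that $Z=A-B$ lies in $\calK$, with $\|Z^+\|_C\ge\kappa_1/\sqrt n$. Let $\tilde Z$ be their difference after one more round, if it has no deletion. Write $S_A=S(A)$ and $S_B=S(B)$. Then $\tilde Z-(T(A)-T(B))$ is the sum of
\begin{align*}
&G(S_A+\xi_A)-G(S_B+\xi_A)-G(S_A)+G(S_B),\\
&G(S_B+\xi_A)-G(S_B+\xi_B),\qquad\text{and}\qquad G_\zeta(S_A+\xi_A)-G_\zeta(S_B+\xi_B).
\end{align*}
If $\|\xi_A\|,\|\xi_B\|\le p/8$ and $\|\zeta\|\le\sqrt n$, then Step 3 and~\eqref{eq:linear} give
\[ \|\tilde Z-JZ\|\le\poly\cdot\Big(\big(\eta^{1/4}+\|\xi_A\|+\|\zeta\|/\sqrt n\big)\|Z\|+\|\xi_A-\xi_B\|\Big). \]
Fix $\eta=1/\poly$ so that the term containing $\eta$ is at most $\frac18g\kappa\|Z\|_C$. By Markov's inequality and~\eqref{eq:shared}, the probability that there is no deletion and~\eqref{eq:step} fails is at most
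\[ \poly\cdot\big(d/n+\|Z\|^{-7/4}/n\big)\le\poly\cdot\big(d/n+n^{-1/8}\big). \]

Let $L=2+\lceil\log(2\sqrt n/\kappa_1)/\log(1+g/2)\rceil$. When $n/(d\log n)$ exceeds a large enough power of $\Lambda$, the failure probabilities in Steps 4 and 5 add up to at most $1/2$ over $L$ rounds. Suppose that none of these failures occurs, and that neither run deletes a center or leaves $\calB$. Then Step 1 gives $\|A^L-B^L\|\ge\kappa_1n^{-1/2}(1+g/2)^{L-1}>2$, which exceeds the diameter of $\calB$. Hence, with probability at least $1/2$, one of the runs deletes a center or leaves $\calB$. The runs have the same law, so each does so with probability at least $1/4$.
\end{proof}

\subsection{The Usual Update: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:starve}]
We prove the first part in three steps. We write $U$ for the linear span of the centers under discussion. It has dimension at most $k$, and the cells are cylinders over it. Note that $w_0\le1/k$.

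\medskip\noindent{\em Step 1: The centers stay bounded.} We first show that
\begin{equation}\label{eq:near}
\|T_j\|\le\dist(0,V_j)+R+\sigma\sqrt k .
\end{equation}
Let $x_i$ be the point of $V_j$ nearest to $\mu_i$. Then $x_i-\mu_i\in U$. Projection onto a convex set is $1$-Lipschitz, so $\|x_i\|\le\dist(0,V_j)+R$. Let $y(x)$ be the projection of $x-x_i$ onto $U$. By convexity, the field $yf_i$ has nonnegative flux out of $V_j$, and $\ip{y(x)}{x-\mu_i}\ge\|y(x)\|^2$ on $V_j$. The divergence theorem gives $\int_{V_j}(k-\|y\|^2/\sigma_i^2)f_i\ge0$. So the mean of $D_i$ conditioned on $V_j$, whose component orthogonal to $U$ agrees with that of $x_i$, is within $\sigma\sqrt k$ of $x_i$. As $T_j$ is an average of these means, \eqref{eq:near} follows.

Let $b_1=(R+\sigma)/w_0+1$, which is at least $R+\sigma\sqrt k+1$. Order the centers by their norms $r_1\le\dots\le r_k$. We claim that $r_j\le2jb_1$ for all $j$, at every time $t\ge1$. For $t=1$ this follows from~\eqref{eq:centroid}. Suppose that it holds at time $t$. The first cell contains the origin. For $j\ge2$, the $j$th cell contains the point of norm $(r_{j-1}+r_j)/2$ on the ray through $c_j$. Indeed, this point is at distance $(r_j-r_{j-1})/2$ from $c_j$, and its norm differs by at least that much from the norm of every center. By~\eqref{eq:near}, the $j$th new center has norm at most $(2j-1)b_1+b_1$. These bounds survive reordering, which proves the claim.

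\medskip\noindent{\em Step 2: $h$ separated centers give $h+1$ heavy cells.} Consider a configuration in the ball of radius $2kb_1$, in which some $h<k$ centers, the {\em leaders}, are at mutual distance at least $\delta\le1$. We find $h+1$ disjoint groups of centers such that the cells of each group cover an open ball of radius $\delta/400$ in $U$, within distance $2kb_1+1$ of the origin.

Suppose first that some center is at distance at least $\delta/100$ from all the leaders. Make it a leader too, and let the group of a leader consist of the centers at distance less than $\delta/200$ from it. The cells of this group cover the open ball of radius $\delta/400$ about the leader, as required.

Otherwise every center is within $\delta/100$ of a leader. This defines $h$ groups, and the cells of each group cover the ball of radius $\delta/4$ about its leader. Some group has at least two centers. Let $c,c'=o\pm\frac\tau2e$, with $\|e\|=1$, realize its diameter $\tau\le\delta/50$. Let $x$ be within $\delta/100$ of $o+\frac\delta5e$. Then $x$ is within $\delta/4$ of the leader. For any $c''$ in the group with $\ip{c''-o}{e}\le0$,
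\[ \|x-c''\|^2-\|x-c\|^2\ge2\ip{x-o}{c-c''}-\frac{\tau^2}4\ge\frac{\delta\tau}5-\frac{\delta\tau}{50}-\frac{\tau^2}4>0 . \]
So the center nearest to $x$ lies in the part of the group where $\ip{\cdot-o}{e}>0$. Symmetrically, the part where $\ip{\cdot-o}{e}<0$ covers a ball about $o-\frac\delta5e$. Replacing the group by these two parts gives $h+1$ groups.

The projection of $X$ onto $U$ falls in each of these balls with probability bounded below in terms of $\delta,k,b_1,R,\sigma$. Hence there is a constant $\Psi(\delta)\in(0,\delta]$, depending only on these quantities, such that at least $h+1$ cells have mass at least $\Psi(\delta)$.

\medskip\noindent{\em Step 3: Induction.} Let $q_1=w_0$, $q_{h+1}=\Psi(q_h)$ and $q=q_k$. We claim that at every time, and for every $h\le k$, at least $h$ cells have mass at least $q_h$. This holds at time $0$, and it always holds for $h=1$. Suppose that it holds at time $t$. By~\eqref{eq:centroid}, for every $h$, some $h$ centers of $C^{t+1}$ are at mutual distance at least $2q_h-q\ge q_h$. For $h<k$, Step 2 gives the claim for $h+1$ at time $t+1$. The case $h=k$ shows that all the centers of $C^{t+1}$ are at mutual distance at least $q$. This proves the first part, with $b_0=\max(2kb_1,1/q)$.

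\medskip For the second part, suppose that all cells of $C^t$ have mass at least $q$. By~\eqref{eq:centroid} and~\eqref{eq:error}, if $\varepsilon_t$ is below a suitable constant, then all $\hat w_j\ge q/2$ and $\|C^{t+1}-T(C^t)\|\le q/2$. By Markov's inequality, $\varepsilon_t$ is below this constant in all $N$ rounds with probability at least $1-a_3Nd/n$. Induction on $t$, using the first part, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q$ from Lemma~\ref{lem:starve}, and define regularity using the threshold $q/2$. Call $C$ {\em good} if there is a stable fixed point $C^*$ with $\|C-C^*\|<\epsilon$ and $\beta(C)<\beta(C^*)+\epsilon$. By Theorem~\ref{thm:nested} and Corollaries~\ref{cor:small}--\ref{cor:three}, a good configuration satisfies all three conclusions.

We claim that there is a $\gamma\in(0,1]$, independent of $d$, such that every regular $\gamma$-stable configuration with $k$ centers is good. First fix $d$. The function $\beta$ is upper semicontinuous, since the distance to $\aff(C)$ is an infimum of continuous functions of $C$. So the good configurations form an open set, which contains all the stable fixed points. The regular configurations that are not good therefore form a compact set. On it, the maximum of $\|T(C)-C\|$ and $\lambda_{\max}(J_C)-1$ is continuous and positive. This gives a suitable $\gamma_d$.

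Now let $d>d_0=r+k+1$. Any configuration lies in a $d_0$-dimensional subspace containing $\M$. By Lemma~\ref{lem:block}, projecting the mixture onto this subspace does not change $T$ or the eigenvalues of $J$ at any configuration in the subspace. So $\gamma_{d_0}$ also works for $d$, and we can take $\gamma=\min_{d\le d_0}\gamma_d$.

Run the algorithm with thresholds $0$ and $q/2$ on the same samples. If $a$ is large, then by Lemma~\ref{lem:starve}, with probability at least $1-\delta/2$ the two runs coincide and delete nothing. By Lemma~\ref{lem:key} and Markov's inequality, with probability at least $1-\delta/2$, all but $(4\Gamma/\delta)\log^2n$ iterates of the second run are regular and $\gamma$-stable. The theorem follows.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a {\em decoupled} process on the same samples. In it, a sample from the component at the origin goes to the nearer of $c_1$ and $c_2$, and every other sample goes to $c_3$. With probability $1-O(N/n)$, every round has at least $n/4$ samples of each of these two kinds.

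Given the components of the samples, $(c_1,c_2)$ follows $2$-means on a single standard Gaussian, starting from cells of mass $1/2$. We apply Lemma~\ref{lem:starve}, whose proof allows the sample size to vary between rounds. Its constants $q$ and $b_0$ are now universal. We also apply Chebyshev's inequality to $c_3$. If $a_4$ is large, then with probability at least $0.99$, at all times $t\le N$, the pair $(c_1,c_2)$ is $b_0$-bounded and $\|c_3-Re_1\|\le R/100$, and in every round each center receives at least $qn/8$ samples. We take $\epsilon_0\le q/8$, so that nothing is deleted.

For such centers, and $R\ge100b_0$, each mean lies on its own side of the bisectors of $(c_1,c_3)$ and $(c_2,c_3)$, at distance at least $R/3$ from both. So the nearest-center rule disagrees with the decoupled rule on a given sample with probability at most $2e^{-R^2/18}$. Since $nN\le e^{R^2/20}$, with probability at least $0.98$ the above properties hold and the algorithm coincides with the decoupled process.

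In the decoupled process, the law of $(c_1,c_2)$ at time $t$ is invariant under rotations. For large $d$, except with probability $0.01$, the component of $c_1-c_2$ orthogonal to $\M$ is therefore at least half as long as $c_1-c_2$. One of $c_1,c_2$ is then at distance at least $1/(4b_0)$ from $\M$. We take $\epsilon_0<1/(8b_0)$, so that $\alpha(C^t)>\epsilon_0$.

Suppose finally that $\beta(C^t)\le\epsilon_0$. Choose points $x_i\in\aff(C^t)$ within $\epsilon_0$ of the three means. They form a triangle whose altitudes have length $\Omega(R)$, so they span $\aff(C^t)$. Both $c_1$ and $c_2$ are within $b_0+1$ of one vertex. For large $R$, each of them is thus an affine combination of the $x_i$ whose coefficients have total absolute value at most $2$. So both are within $2\epsilon_0<1/(4b_0)$ of $\M$, a contradiction.
\end{proof}

\end{document}
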